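# A Short Proof of Exact Relaxation in Planar Trajectory Planning under Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit X. Liu's theorem that relaxing $\cos^2\theta+\sin^2\theta=1$ to an inequality is exact for a class of planar trajectory planning problems. The theorem is false as printed. We prove its conclusion under five further conditions, each of which supplies a step taken for granted in the original proof. They require an almost everywhere continuous control, and they exclude intervals without forward motion, sliding along a horizontal constraint boundary, a resonance between speed and cost, and perfect tracking on an interval combined with zero final error in $x$. Counterexamples show that none of the five can be deleted. The proof perturbs the trajectory on one interval and needs no maximum principle. We also show briefly that the associated iterative algorithm terminates if its first subproblem is feasible and $y$ determines $x$ among its accumulation points.**

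***Index Terms*—Trajectory planning, Exact relaxation, Convex optimization, Calculus of variations**

## I. Introduction

A car or a UAV that plans its own motion must solve an optimal control problem quickly and reliably. Convex solvers can do so, but the sine and cosine in the kinematics make the problem nonconvex. One remedy is to relax the offending constraint and prove that optimal solutions still satisfy it. The relaxation is then called *exact*.

Exactness is usually derived from the maximum principle. This was done for linear systems with nonconvex control constraints in [2], and with active state constraints in [3]. More general control sets with convex state constraints are treated in [4], [5]; see also [6]. Liu [1] considers a constraint that couples a state with a control, in the presence of obstacles. Theorem 1 of [1] asserts exactness, and Theorem 2 of [1] builds on it to justify an iterative algorithm. The proof of exactness uses the state-constrained maximum principle of [7] and argues, case by case, that the multipliers vanish. We know of no other proof and no earlier correction, although we have not compared with the full text of [6].

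In this paper, we replace that argument with a direct variation. The printed theorem cannot be proved, since it already fails for a vehicle starting on the edge of a straight road. We therefore add five conditions, (C1)–(C5) in Sec. III, locate the step of [1] that needs each, and show that deleting any one makes the theorem false. The corrected theorem retains time-varying speed, saturated turns, and active nonconvex state constraints, and it also covers local minimizers.

The tools are classical. Describing a trajectory through its outputs is the idea of differential flatness [8]. Improving a solution that has slack is a familiar way to prove exactness, used for example in power flow [9] and covariance steering [10]. Our contribution is the choice of variations for this problem, together with the corrected hypotheses and the counterexamples.

Section II states the problem, and Sec. III gives the exactness theorem. Section IV treats the iterative algorithm, Sec. V contains the counterexamples, and Sec. VI concludes.

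## II. Problem Statement

### A. Optimal control problem

The vehicle obeys
$$\dot x=v\cos\theta,\qquad \dot y=v\sin\theta,\qquad \dot\theta=w,\qquad |w|\le w_{\max}\tag{1}$$
on a fixed horizon $[t_0,t_f]$, from a given initial state. Problem $\mathcal O$ is to minimize
$$J=k_1|x(t_f)-x_f|+k_2|y(t_f)-y_f|+k_3\int_{t_0}^{t_f}f(t,y)\,\mathrm dt,\tag{2}$$
where $k_1,k_2,k_3>0$, subject to (1) and
$$g_j(x,y)\le0,\qquad j=1,\dots,n.\tag{3}$$
The final heading may be restricted to a closed range. As in [1, Sec. IV], the penalty in (2) takes the place of terminal constraints on position.

The functions $g_j$ are $C^2$. The given functions $v(t)$ and $w_{\max}(t)$ are positive and $C^2$; the proof in [1] likewise divides by $v$ and differentiates it twice. The function $f$ is measurable in $t$ and differentiable in $y$, with $f$ and $\partial_yf$ bounded on bounded sets. This covers both the convex differentiable $f(y)$ and the tracking cost $(y-y_c(t))^2$ of [1]. We number the assumptions as in that paper.

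*Assumption 1:* Trajectories of Problem $\mathcal O$ have $|\theta|<\pi/2$.

### B. Relaxed problem

Put $z_3=\sin\theta$, $u_1=\cos\theta$, $u_2=\dot z_3$, and $z=(x,y,z_3)$. Relaxing $u_1^2+z_3^2=1$ gives Problem $\mathcal R$: minimize (2) over measurable controls $u=(u_1,u_2)$, subject to (3), the initial condition, the restriction on $z_3(t_f)$, and
$$\dot x=vu_1,\qquad \dot y=vz_3,\qquad \dot z_3=u_2,\tag{4}$$
$$-w_{\max}u_1\le u_2\le w_{\max}u_1,\tag{5}$$
$$u_1^2+z_3^2\le1.\tag{6}$$
Every trajectory of Problem $\mathcal O$ gives one of Problem $\mathcal R$ with the same cost.

## III. Exact Relaxation: Varying the Trajectory

Fix a solution $\{z;u\}$ of Problem $\mathcal R$, and write $f_y$ for $\partial_yf(t,y(t))$. Intervals have positive length. An equality holds *on an interval* if it holds almost everywhere (a.e.) there, and an inequality is *active* on an interval if equality holds on it. As in the proof in [1], the following assumptions are imposed along this solution.

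*Assumption 2:* No two of the $n+1$ constraints (3) and (5) are active on a common interval. Here (5) counts as one constraint.

*Assumption 3:* On any interval where one of the inequalities in (5) is active, $f_y\ne0$ a.e.

*Assumption 4:* If $f_y=0$ on some interval, then (i) the state constraints are inactive throughout $[t_0,t_f]$, that is, all $g_j<0$, and (ii) the target $(x_f,y_f)$ cannot be reached.

Theorem 1 of [1] claims that these assumptions force equality in (6). To state what is missing, define
$$r=\frac{v}{w_{\max}},\qquad \kappa=\frac{\mathrm d}{\mathrm dt}\Big(\frac{\dot r}{v}\Big).\tag{7}$$
Thus $r$ is the minimum turning radius. We require the following.

- **(C1)** The control $u$ is continuous a.e.
- **(C2)** There is no interval on which $u_1=0$.
- **(C3)** For each $j$, there is no interval on which $g_j=\partial_xg_j=0$.
- **(C4)** There is no interval on which one of the inequalities in (5) is active and $f_y=c\kappa$ for a constant $c\ne0$.
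- **(C5)** If $f_y=0$ on some interval, then $x(t_f)\ne x_f$.

*Remark 1:* Each condition supplies a step of [1, Appendix A].

1. That proof passes from failure of an a.e. equality to failure throughout an interval. This needs regularity such as (C1).
2. Its Case 1 takes one inequality in (5) to be inactive whenever the other is active. This needs (C2).
3. Its Case 2 removes the possibility $\partial_xg_j=0$ by rotating the axes. A rotation changes the form of (2), so (C3) is needed.
4. It asserts that its Eq. (A29) forces the cost multiplier to vanish. For a nonzero cost multiplier, that equation reads $f_y=c\kappa$. Ruling this out needs (C4).
5. Its last subcase assumes, as if without loss of generality, that the target is missed in the $x$ coordinate. This is (C5).

*Remark 2:* Condition (C1) allows every piecewise continuous control, and also countably many switches. Condition (C3) holds for straight boundaries not parallel to the $x$-axis. For an ellipse it follows from (C2), since only two boundary points have $\partial_xg_j=0$. Condition (C4) follows from Assumption 3 when $r$ is constant. Condition (C5) holds when $f_y$ never vanishes, and also when $x_f>x(t_0)+\int_{t_0}^{t_f}v\,\mathrm dt$.

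**Theorem 1:** *Let $\{z;u\}$ be optimal for Problem $\mathcal R$, or only locally optimal with respect to the $L^\infty$ norm of the control. Under Assumptions 2–4 and (C1)–(C5), $u_1^2+z_3^2=1$ a.e. on $[t_0,t_f]$.*

*Proof:* See Appendix A. ■

The idea is that slack in (6) lets us move $x$ and $y$ independently. We add a small bump to $y$ and use $x$ to preserve the one constraint that may be active. Stationarity of the cost, together with the hypotheses, leaves only the case where $f_y=0$ and nothing is active. Moving $x(t_f)$ toward $x_f$ then lowers the cost.

**Corollary 1:** *Suppose that a globally optimal solution of Problem $\mathcal R$ satisfies the hypotheses of Theorem 1 and $|z_3|<1$. Then $\theta=\arcsin z_3$ and $w=u_2/u_1$ solve Problem $\mathcal O$ under Assumption 1, and the two problems have the same optimal cost.*

*Proof:* By (5), $u_1\ge0$, so Theorem 1 gives $u_1=\cos\theta>0$ a.e. Then (4) and (5) become (1). The trajectory is thus feasible for Problem $\mathcal O$, and it minimizes $J$ over a larger set. ■

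*Remark 3:* The proof of Theorem 1 has no costates, transversality conditions, or junction analysis, and it treats constant and varying speed together. It also does without the claim, made without proof in [1], that the turn is not saturated over the whole horizon.

## IV. Convergence of the Iterative Algorithm

### A. Discretization and algorithm

As in [1], now let each $g_j$ be affine, convex quadratic, or concave, and let $f=(y-y_c)^2$. Discretize (4) by the Euler or trapezoidal rule with $N$ steps of length $\Delta t$, and impose the constraints at the nodes. Let $\chi$ collect the nodal states and controls, and let $\mathbf x,\mathbf y$ be its vectors of position coordinates. The cost is
$$J(\chi)=k_1|x_N-x_f|+k_2|y_N-y_f|+k_3\Delta t\,\|\mathbf y-\mathbf y_c\|^2.$$

The dynamics and the convex constraints define a convex set $C$. It is compact, because the controls are bounded and the states are affine in them. Write the concave constraints as $G(\chi)\le0$. Problem $\mathcal D$ is to minimize $J$ over $C\cap\{G\le0\}$. Set
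$$F(a)=\{\chi\in C:\ G(a)+G'(a)(\chi-a)\le0\}.$$

*Algorithm 1 [1]:* Starting from $\chi^{(0)}$, let $\chi^{(k+1)}$ minimize $J$ over $F(\chi^{(k)})$. Stop when the changes in $\mathbf x$ and $\mathbf y$ are within given positive tolerances.

### B. Convergence analysis

Theorem 2 of [1] relies on the assertion that $\mathbf y$ determines the other variables [1, Appendix C]. This can fail, as Example 1 shows, so a version of it appears below as a hypothesis. The argument is the inner approximation argument of Marks and Wright [11]; see also [12]–[14].

**Theorem 2:** *Suppose that $F(\chi^{(0)})\ne\emptyset$, and continue the iteration indefinitely.*

*(i) For $k\ge1$, the iterates exist and are feasible for Problem $\mathcal D$, and*
$$\sum_{k\ge1}\|\mathbf y^{(k+1)}-\mathbf y^{(k)}\|^2\le\frac{2J(\chi^{(1)})}{k_3\Delta t}.$$

*(ii) If accumulation points with the same $\mathbf y$ have the same $\mathbf x$, the stopping test is eventually met. This hypothesis holds if (6) is an equality at every node of every accumulation point.*

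*(iii) An accumulation point $a$ is a Karush–Kuhn–Tucker (KKT) point of Problem $\mathcal D$ if some point of $F(a)$ satisfies the quadratic and the linearized constraints strictly.*

*Proof:* (i) By concavity, $G\le0$ on every $F(a)$. Also, $a\in F(a)$ whenever $a$ is feasible. With compactness, this gives existence and feasibility by induction. For $k\ge1$, the midpoint of $\chi^{(k)}$ and $\chi^{(k+1)}$ lies in $F(\chi^{(k)})$. Comparison with it yields
$$J(\chi^{(k+1)})\le\tfrac12J(\chi^{(k)})+\tfrac12J(\chi^{(k+1)})-\tfrac14k_3\Delta t\,\|\mathbf y^{(k+1)}-\mathbf y^{(k)}\|^2.$$
Hence the costs are nonincreasing. Summing and using $J\ge0$ gives the bound.

(ii) If the test is never met, then by (i) and compactness, a subsequence of $(\chi^{(k)},\chi^{(k+1)})$ tends to a pair with the same $\mathbf y$ and different $\mathbf x$. This contradicts the hypothesis. For the second assertion, $\mathbf y$ and the initial state determine $z_3$ at all nodes used by the integration rule. Then $u_1=\sqrt{1-z_3^2}$ determines $\mathbf x$.

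(iii) A point $\chi\in C$ that strictly satisfies the constraints linearized at $a$ lies in $F(\chi^{(k)})$ for infinitely many $k$. For these $k$, $J(\chi)\ge J(\chi^{(k+1)})\ge J(a)$. Such points are dense in $F(a)$ by hypothesis and convexity, so $a$ minimizes $J$ over $F(a)$.

A minimizer of a convex program satisfies the KKT conditions, in subgradient form, if some feasible point satisfies the nonaffine inequalities strictly [15, Theorems 28.2 and 28.3]. Since $G$ and its linearization agree to first order at $a$, these are also the KKT conditions of Problem $\mathcal D$. ■

## V. Counterexamples

**Proposition 1:** *Theorem 1 becomes false if any one of (C1)–(C5) is deleted. This is so even for global minimizers with $|z_3|<1$, constant $w_{\max}$, and a convex differentiable $f(y)$.*

Examples 1–4 prove this. Unless stated otherwise, the horizon is $[0,1]$, $v=w_{\max}=k_1=k_2=k_3=1$, $z(0)=0$, and there are no state or terminal constraints. Tildes mark an arbitrary feasible competitor.

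### A. Constant speed

*Example 1 (only (C3) fails):* Take $f=(y+1)^2$, the constraint $y\ge0$, and the target $(\frac12,0)$. Every feasible trajectory has $J\ge1$. The control $u=(\frac12,0)$ attains this value and has $u_1^2+z_3^2=\frac14$. Assumptions 2–4 hold, since (5) is inactive and $f_y=2$.

In Problem $\mathcal O$ we have $|\theta(t)|\le t$. Hence $x(1)\ge\sin1$ and $J\ge\frac12+\sin1>1$. Assumptions 1 and 2 hold along every trajectory of that problem too, because $y=0$ on an interval forces $w=0$. Thus Theorem 1 and Corollary 1 of [1] are false as stated.

After discretization, the minimizers are the feasible points with $\mathbf y=0$ and $x_N=\frac12$. For $N\ge2$ they do not all share $\mathbf x$. Slater's condition holds, yet a solver that alternates between two such minimizers never meets a small tolerance. Whichever minimizer is returned, its endpoint is at least $\sin1-\frac12$ from any endpoint possible in Problem $\mathcal O$. So Theorem 2 of [1] also needs further hypotheses.

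*Example 2 (only (C2) fails):* Take $f=y$ and the target $(0,0)$. By (4) and (5), $|\tilde z_3(t)|\le\tilde x(1)$, so $\tilde y(t)\ge-t\tilde x(1)$. Therefore $\tilde J\ge\tilde x(1)/2\ge0$. The control $u=0$ is optimal and has $u_1^2+z_3^2=0$.

For the next two examples, observe that when $|\theta|<\pi/2$ and $|\dot\theta|\le\rho\le1$, the functions
$$z_3=\sin\theta,\qquad u_1=\rho\cos\theta,\qquad u_2=\dot\theta\cos\theta\tag{8}$$
satisfy (5) and (6), with slack in (6) exactly where $\rho<1$. Conversely, (5) and (6) make $\tilde\theta=\arcsin\tilde z_3$ 1-Lipschitz as long as $|\tilde z_3|<1$. Our initial headings lie in $[0,\frac12]$, so $|\tilde\theta|\le\frac32<\pi/2$ throughout.

*Example 3 (only (C5) fails):* In (8), take $\theta=\min(\frac12,1-t)$, with $\rho=\frac12$ before $t=\frac12$ and $\rho=1$ afterward. Start from $z(0)=(0,-\frac12\sin\frac12,\sin\frac12)$, so that $y>0$ exactly when $t>\frac12$. Set
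$$f=\max(y,0)^2,\qquad P(t)=\int_0^tf_y\,\mathrm d\tau,\qquad k_2=P(1)>0.$$
Take the unreachable target $(x(1),2)$ and the terminal constraint $\tilde z_3(1)\le0$. Assumptions 2–4 hold. Convexity and integration by parts give
$$\tilde J-J\ge-P(1)(\tilde y-y)(1)+\int_0^1\dot P\,(\tilde y-y)\,\mathrm dt=\int_0^1P\,(z_3-\tilde z_3)\,\mathrm dt.$$
On $[0,\frac12]$ we have $P=0$. On $[\frac12,1]$ we have $P\ge0$ and $\tilde\theta\le1-t=\theta$. The trajectory is therefore optimal, with slack on $[0,\frac12)$.

*Remark 4:* Assumption 4(i) cannot be read as permitting isolated contacts. With $f=y^2$, the constraint $x\le\frac12$, and the target $(2,0)$, the control $u=(\frac12,0)$ attains the lower bound $J=\frac32$. It touches the boundary only at $t=1$, meets all other hypotheses, and leaves slack in (6).

### B. Time-varying speed

*Example 4 (only (C4), or only (C1), fails):* Let $K$ be either $[0,1]$ or a closed nowhere dense subset of it that has positive measure and contains $0$ and $1$. In (8), take $\rho=\frac12$ on $K$, $\rho=1$ elsewhere, and $\theta(t)=\int_0^t\rho\,\mathrm d\tau$. The slack set is $K$.

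Appendix B constructs a speed and terminal data that make this trajectory optimal for $f=y$. For the first choice of $K$, only (C4) fails. For the second, only (C1) fails.

## VI. Conclusions

The relaxation of [1] need not be exact under the assumptions printed there. It is exact once (C1)–(C5) are added, and none of these conditions can be deleted. The proof reduces to a variation on a single interval. The iterative algorithm terminates when its first subproblem is feasible and $\mathbf y$ determines $\mathbf x$ among its accumulation points. Theorem 1 concerns continuous time, and we do not claim exactness at the nodes of a discretization.

## Appendix A: Proof of Theorem 1

Suppose that $u_1^2+z_3^2<1$ on a set of positive measure.

*Step 1: Choose an interval.* A function that is continuous a.e. on an interval either vanishes a.e. or is bounded away from zero on a subinterval. Indeed, if it does not vanish a.e., it is nonzero at some point of continuity. By (C1), we may apply this in turn to
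$$1-u_1^2-z_3^2,\qquad w_{\max}u_1\pm u_2,\qquad g_1,\dots,g_n.$$
We obtain a compact interval $I$ on which (6) holds with a uniform margin, and on which each inequality in (3) and (5) is either active or holds with a uniform margin.

Both inequalities in (5) can be active only if $u_1=0$. By (C2) and Assumption 2, at most one inequality is therefore active on $I$. If it is $g_j\le0$, then (C3) gives a time in $I$ at which $\partial_xg_j\ne0$. By the implicit function theorem, we can then shrink $I$ so that $x=X(y)$ on $I$, where $X$ is $C^2$ and $g_j(X(\cdot),\cdot)=0$ near $y(I)$.

*Step 2: Vary $y$.* The dynamics (4) are preserved by the increments
$$\delta x=\xi,\quad \delta u_1=\frac{\dot\xi}{v},\quad \delta y=\varepsilon\eta,\quad \delta z_3=\varepsilon\frac{\dot\eta}{v},\quad \delta u_2=\varepsilon\frac{\mathrm d}{\mathrm dt}\Big(\frac{\dot\eta}{v}\Big).\tag{A1}$$
Let $\eta$ be smooth and supported in the interior of $I$. We choose $\xi$, zero outside $I$, so as to keep the active inequality an equality.

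(a) If nothing is active, take $\xi=0$.

(b) If $g_j\le0$ is active, take $\xi=X(y+\varepsilon\eta)-X(y)$ on $I$.

(c) If $w_{\max}u_1=\sigma u_2$ on $I$, where $\sigma=\pm1$, take $\xi(t)=\sigma\int_{t_0}^tr\,\delta u_2\,\mathrm d\tau$. Then $w_{\max}\delta u_1=\sigma\delta u_2$. Two integrations by parts show that $\xi=\sigma\varepsilon\int_I\kappa\eta\,\mathrm dt$ after $I$. In this case we therefore admit only those $\eta$ with $\int_I\kappa\eta\,\mathrm dt=0$.

In each case the increments vanish outside $I$ and are uniformly $O(\varepsilon)$. All other inequalities have a margin on $I$, so the new trajectory is feasible for small $\varepsilon$ of either sign. Its final state is unchanged. Differentiating the cost at $\varepsilon=0$ gives
$$\int_If_y\,\eta\,\mathrm dt=0.\tag{A2}$$

In case (c), the linear functional in (A2) vanishes on the kernel of $\eta\mapsto\int_I\kappa\eta\,\mathrm dt$, so it is a multiple of that functional. Thus $f_y=c\kappa$ on $I$. This contradicts Assumption 3 if $c=0$, and (C4) if $c\ne0$. Hence (a) or (b) holds. There $\eta$ is arbitrary, so $f_y=0$ on $I$.

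*Step 3: Vary $x$.* Assumption 4(i) and compactness now give the state constraints a uniform margin on $[t_0,t_f]$, and (C5) gives $x(t_f)\ne x_f$. Let $\zeta$ be a smooth function that rises from $0$ to $1$ inside $I$ and is constant on either side. In (A1), take
$$\eta=0,\qquad \xi=\varepsilon\,(x_f-x(t_f))\,\zeta.$$
This leaves $y$ and $z_3$ unchanged. It changes the control only on $I$, where (5) and (6) have a margin. For small $\varepsilon>0$, the new trajectory is feasible and its cost is lower by $\varepsilon k_1|x_f-x(t_f)|>0$. This contradicts optimality. ■

## Appendix B: Verification of Example 4

Choose a smooth $m\ge0$ on $\mathbb R$ whose zero set in $[0,1]$ is $K$ and which is analytic on each component $(a,b)$ of $[0,1]\setminus K$. For example, sum the bumps $\exp(-1/((t-a)(b-t)))$ over these gaps, with positive weights that decrease fast enough. Then $m=\dot m=0$ on $K$. Let $v$ solve
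$$\dot v=(2-t)v-\dot m/\cos\theta,\tag{B1}$$
with $v(0)$ so large that $v>0$ on $[0,1]$. Since $\dot m\dot\theta=\dot m$ a.e., the a.e. derivative of the Lipschitz function $\dot m/\cos\theta$ agrees with a continuous function. Hence $v$ is $C^2$.

Take $f=y$, $x_f=y_f=-\int_0^1v\,\mathrm dt$, and the terminal constraint $\tilde z_3(1)\ge z_3(1)$. Both terminal errors in (2) are then nonnegative, and $\int_0^1\tilde y\,\mathrm dt=\int_0^1(1-t)v\tilde z_3\,\mathrm dt$. Integration by parts and (B1) give
$$\tilde J=\text{const}+\int_0^1v(\tilde u_1-\tilde u_2)\,\mathrm dt+v(1)\tilde z_3(1)+\int_0^1\frac{\dot m\,\tilde z_3}{\cos\theta}\,\mathrm dt.$$
Our trajectory has $u_1=u_2$ and meets the terminal constraint with equality, so it minimizes the first two nonconstant terms.

For the third term, put $\theta_\lambda=\arcsin(z_3+\lambda(\tilde z_3-z_3))$ for $0<\lambda\le1$. The feasible set is convex, so $\dot\theta_\lambda\le1$. Since $m\dot\theta=m$ a.e.,
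$$\int_0^1\dot m\,(\theta_\lambda-\theta)\,\mathrm dt=\int_0^1m\,(1-\dot\theta_\lambda)\,\mathrm dt\ge0.$$
Dividing by $\lambda$ and letting $\lambda\to0$ yields $\int_0^1\dot m(\tilde z_3-z_3)/\cos\theta\,\mathrm dt\ge0$. The trajectory is therefore optimal.

Assumptions 2–4, (C2), (C3), and (C5) hold, because $f_y=1$, $u_1>0$, and there are no state constraints.

If $K=[0,1]$, the control is smooth, and (B1) gives $\kappa=-1=-f_y$. Only (C4) fails.

If $K$ is nowhere dense, $u_1$ is discontinuous on $K$, so (C1) fails. Suppose that (C4) failed too. Then $\dot v/v$ would be affine on a subinterval of some gap, and hence on the whole gap by analyticity. By (B1), $\dot m/(v\cos\theta)$ would be affine there. It vanishes at both ends, so $\dot m=0$ and thus $m=0$ on the gap, a contradiction. Only (C1) fails. ■
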